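\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Div}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Identical particles driven by a uniform force]{Generic controllability of identical spherical particles driven by one uniform force in a viscous fluid}
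\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Identical spheres in a Stokes fluid are all subjected to the same time-dependent force. We show that their hydrodynamic interactions allow this one force to position each of them individually. In the far-field model, three spheres can be steered between any two configurations. Four or more, together with any number of passive ones, can be steered between any two configurations outside a set of codimension at least two. Two spheres cannot be controlled. In the absence of passive particles, the results extend to the exact hydrodynamics on any connected, relatively compact open set of configurations, provided that the radius is small enough. Finally, for the kinetic equation of Zoppello, Shum, and Morandotti, we prove that the pairs of probability measures joined by a controlled atomic solution are dense among all pairs.
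\end{abstract}

\maketitle

\allowdisplaybreaks

\section{Introduction}
The simplest way to act on many suspended microparticles at once is to apply a uniform force, such as gravity or a magnetic field gradient. Its drawback is that every particle receives the same input. Identical particles that do not interact then move in parallel and keep their relative positions. In microrobotics this symmetry is usually broken by making the particles different from one another or by introducing obstacles \cite{Becker17,Becker13}. Magnetic interactions have been used to control a pair of identical agents \cite{SD}, and a time-dependent uniform force can align non-interacting asymmetric colloids \cite{MW}.

Particles in a viscous fluid always interact through the flow they generate. Controllability by means of this interaction has been studied when one distinguished particle is driven. Walker, Ishimoto, Gaffney, and Moreau \cite{Walker} treated a driven sphere acting on a second sphere or on tracers. Shum, Zoppello, Astwood, and Morandotti \cite{SZAM} and Zoppello, Shum, and Morandotti \cite{ZSM} proved that, in the far-field approximation, one active sphere controls one or two passive ones. The goal stated in \cite{SZAM} is the independent manipulation of arbitrarily many particles with few control variables. For point vortices, and for Coulomb, Riesz, and related interactions, one controlled particle is known to steer any number of others \cite{DG,MNR}. All of these results require an actuator that addresses one particle and not the rest.

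Our starting point is the kinetic model in \cite[Section~5]{ZSM}. There a positive fraction of the particles is active, and all the active ones share a single control $u(t)\in\R^3$. The resulting equation describes indistinguishable particles under a common input, and its controllability is not discussed in \cite{ZSM}. This raises the question of whether hydrodynamic interactions alone can overcome the symmetry of a uniform force. For two equal spheres they cannot, since the spheres have the same velocity. For three spheres under a constant force, the motion can be chaotic \cite{JTWG}, but it has a conserved quantity \cite{Hocking}.

We prove that the answer is positive from three spheres on, for generic endpoints, with three scalar controls regardless of the number of particles. In the far-field model, $N\geq4$ identical active spheres and $M\geq0$ passive ones can be steered exactly, in any time, between any two configurations outside a closed set of codimension at least two. The motion can be confined to any connected open set containing the endpoints, in particular to the well-separated configurations. For $N=3$ and $M=0$ there are no exceptional configurations (Theorem~\ref{thm:far}). For $N\geq3$ and $M=0$ we obtain the same conclusions for the exact Stokes dynamics of rigid spheres, in relatively compact sets of configurations and for small radius. For every radius, we obtain local controllability near almost every configuration (Theorem~\ref{thm:exact}). Lastly, we show that any two probability measures with finite first moment can be approximated by empirical measures that are joined by an exact solution of the kinetic equation of \cite{ZSM} (Theorem~\ref{thm:kin}). In comparison, the controllability theorem of \cite{MS} for the transport--Stokes system uses space-dependent forces, and the results of \cite{GPS} for nonlocal continuity equations are local and concern projections of the state.

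The proof has two parts. First, two nearby particles travel faster than the others and can be steered through the suspension as a probe. The suspension thus supplies its own distinguished particle, and this yields the Lie algebra rank condition almost everywhere. Second, we exclude invariant hypersurfaces, which could divide the configurations into mutually inaccessible regions. We continue such a hypersurface to the complex domain and follow it until the distance between two particles vanishes, where it is incompatible with the poles of the Stokeslet. Complex zeros of mutual distances are a classical tool in celestial mechanics (see, e.g., \cite{AK}). The passage from far-field to exact hydrodynamics by analyticity follows an idea used for microswimmers in \cite{ADHLM}.

\section{Preliminaries}
Consider a driftless system $\dot\xi=\sum_{k=1}^3 g^k(\xi)u_k$ with real-analytic vector fields on an open subset of a Euclidean space. A point is \emph{regular} if the $g^k$ and their iterated Lie brackets span the whole tangent space there, and \emph{singular} otherwise.

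\begin{definition}
The system is \emph{controllable in} an open set $\Omega$ if, for all $\xi^\circ,\xi^f\in\Omega$ and $T>0$, there is a piecewise constant control on $[0,T]$ whose trajectory stays in $\Omega$ and goes from $\xi^\circ$ to $\xi^f$.
\end{definition}

\begin{theorem}[{Chow--Rashevskii, \cite[Chapter~5]{AS}}]\label{thm:chow}
The system is controllable in every connected open set of regular points.
\end{theorem}

Regularity is unaffected by changes of coordinates and by substitutions $u=B(\xi)w$ with $B$ analytic and invertible. The singular set is the common zero set of the determinants formed with iterated brackets, so it is analytic. It is also invariant under the local flows of the system. Indeed, the derivative of such a determinant along $g^k$ is a combination of determinants of the same kind, so all its derivatives along the flow vanish at a singular point. The same holds for holomorphic vector fields.

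We use the following standard facts of analytic geometry (see, e.g., \cite{Loj}). The word \emph{generic} means outside a proper analytic subset.
\begin{itemize}
\item[(A1)] The real points of a complex analytic set of dimension $k$ form a set of real dimension at most $k$. A closed real-analytic subset of codimension at least two has measure zero and does not disconnect a connected open set.
\item[(A2)] The local dimension of the fibers of a holomorphic map on a complex analytic set is upper semicontinuous.
\item[(A3)] (Puiseux expansion with parameters.) Let $P(q,f,\eta)$ be holomorphic, with $q,f\in\C$, and let $P(0,\cdot,\eta)$ vanish at $f=0$ to finite order $k\geq1$ for generic $\eta$. Near a generic point of $\{q=f=0\}$, the function $P$ is a unit times a monic polynomial of degree $k$ in $f$. For some integer $\ell\geq1$, its roots have the form
\[
q=t^\ell,\qquad f=\varphi(t,\eta),
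\]
with $\varphi$ holomorphic and $\varphi(0,\eta)=0$.
\end{itemize}
The last fact follows from the Weierstrass preparation theorem, because near a generic point the discriminant of the reduced polynomial can vanish only on $\{q=0\}$.

\section{The model}
Let $n=N+M$ rigid spheres of radius $a$, with centers $x=(x_1,\dots,x_n)$, be immersed in a Stokes fluid of unit viscosity that fills the rest of $\R^3$. The fluid is at rest at infinity and adheres to the spheres. Inertia is neglected and no torque is applied. The first $N$ spheres are \emph{active} and each is subjected to the \emph{same} force $8\pi u(t)$. The other $M$ are \emph{passive}, that is, force-free. We set $\Theta_i=1$ for $i\leq N$ and $\Theta_i=0$ otherwise.

For $R\geq0$ let
\[
\cS_R^n\coloneqq\{x\in(\R^3)^n:|x_i-x_j|>R\text{ for }i\neq j\},\qquad \cC^n\coloneqq\cS_0^n.
\]
These sets are open and connected, since a path in $\cC^n$ can be dilated into $\cS_R^n$. Let $\mathbf M(x,a)$ be the translational mobility matrix, which is symmetric and has $3\times3$ blocks $\mathbf M_{ij}$ \cite{KK}. The exact equations of motion are
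\begin{equation}\label{eq:exact}
\dot x_i=8\pi\sum_{j=1}^n\Theta_j\mathbf M_{ij}(x,a)\,u,\qquad x\in\cS_{2a}^n.
\end{equation}
Their far-field approximation is
\begin{equation}\label{eq:far}
\dot x_i=\Big(\frac{4\Theta_i}{3a}\Id+\sum_{j\neq i}\Theta_jG_{ij}\Big)u,
\qquad G_{ij}\coloneqq G(x_i-x_j),\quad G(d)\coloneqq\frac{\Id}{|d|}+\frac{d\otimes d}{|d|^3}.
\end{equation}
Unlike \cite{ZSM}, we keep the interactions between active particles. They are of the same order as those between active and passive particles, and they are the only source of relative motion among the active ones. The next lemma relates \eqref{eq:exact} to \eqref{eq:far}.

\begin{lemma}\label{lem:mob}
There are translation-invariant matrices $E_{ij}(x,a)$, real-analytic on a neighborhood of $\{(x,a):a\geq0,\ x\in\cS_{2a}^n\}$, such that
\[
8\pi\mathbf M_{ii}=\frac4{3a}\Id+aE_{ii},\qquad 8\pi\mathbf M_{ij}=G_{ij}+aE_{ij}\quad(i\neq j).
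\]
\end{lemma}
\begin{proof}
Let $\mathcal H$ be the space of $f\in H^{-1/2}(S^2;\R^3)$ with $\int f(\omega)\cdot\omega\,\dd\omega=0$. The single-layer form $\mathfrak s(f)=\frac1{8\pi}\iint f(\omega)\cdot G(\omega-\omega')f(\omega')$ has kernel spanned by the normal field and is coercive on $\mathcal H$ \cite{HW}. Given $f\in\mathcal H^n$, place the force distribution $f_i$ on the $i$th sphere through the map $\omega\mapsto x_i+a\omega$. The resulting Stokes flow in $\R^3$ has dissipation $a^{-1}\mathcal E_{x,a}(f)$, where
\[
\mathcal E_{x,a}(f)=\sum_i\mathfrak s(f_i)+\frac a{8\pi}\sum_{i\neq j}\iint f_i(\omega)\cdot G\big(x_i-x_j+a(\omega-\omega')\big)f_j(\omega').
\]
This form depends analytically on $(x,a)$, in operator norm, as long as $x\in\cS_{2|a|}^n$. It is coercive at $a=0$. For $a>0$ it is a compact perturbation of a coercive form. It is also positive definite, because a flow without dissipation vanishes, which forces each $f_i$ to be a constant multiple of the normal. Hence it is coercive for all $a\geq0$.

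Minimize $\mathcal E_{x,a}$ under the constraints $\int f_i=F_i$ and $\int\omega\times f_i=0$. The Euler--Lagrange equations say that the flow is rigid on each sphere, so the minimum equals $a\,F\cdot\mathbf MF$. By coercivity, $a\mathbf M$ is therefore analytic up to and including $a=0$. At $a=0$ the minimizer is $f_i=F_i/(4\pi)$ and the minimum is $\sum_i|F_i|^2/(6\pi)$. The derivative of the minimum with respect to $a$ at $a=0$ is the value of $\partial_a\mathcal E$ at this minimizer, namely $\frac1{8\pi}\sum_{i\neq j}F_i\cdot G_{ij}F_j$. The expansion follows.
\end{proof}

To treat \eqref{eq:far} and the kinetic equation together, we study the more general system
\begin{equation}\label{eq:gen}
\dot x_i=\Big(\kappa_i\Id+\sum_{j\neq i}m_{ij}G_{ij}\Big)u\quad(i=1,\dots,n),\qquad \dot z=u,
\end{equation}
on $\cC^n\times\R^3$, with real constants $\kappa_i,m_{ij}$. The auxiliary variable $z$ records the integral of the control. We assume that the first two particles are identical and active, in the sense that
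\begin{equation}\label{eq:H}
\kappa_1=\kappa_2,\qquad m_{12}=m_{21}=1,\qquad m_{j1}=m_{j2}=1,\quad m_{1j}=m_{2j}\eqqcolon m_j\quad(j\geq3).
\end{equation}
The vector fields do not depend on $z$, so the singular set of \eqref{eq:gen} has the form $\Sigma\times\R^3$ with $\Sigma\subset\cC^n$. We call $\Sigma$ the \emph{exceptional set}.

When all the $\kappa_i$ have a common value $\kappa$, the change of variables $x_i\mapsto x_i-\kappa z$ reduces \eqref{eq:gen} to the case $\kappa=0$. Thus $\Sigma$ does not depend on $a$ for system \eqref{eq:far} with $M=0$.

\section{Controllability results}
We deal first with the far-field model and then with the exact one.

\begin{theorem}\label{thm:far}
Consider system \eqref{eq:gen} in one of the following cases.
\begin{itemize}
\item[(a)] $n\geq4$, condition \eqref{eq:H} holds, and $m_3m_4\neq0$. This includes \eqref{eq:far} for all $N\geq4$, $M\geq0$, and $a>0$.
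\item[(b)] The coefficients are those of \eqref{eq:far} with $N=3$ and $M=0$.
\end{itemize}
Then $\Sigma$ is a closed analytic subset of $\cC^n$ of codimension at least two, and it is empty in case \textup{(b)}. For any distinct $x_3,\dots,x_n$, we have $x\notin\Sigma$ for almost every $(x_1,x_2)$.

For every connected open set $U\subset\cC^n$, all $x^\circ,x^f\in U\setminus\Sigma$, and every $T>0$, there is a piecewise constant control $u\colon[0,T]\to\R^3$ with zero mean that steers $x^\circ$ to $x^f$ within $U$.
\end{theorem}

The choice $U=\cS_R^n$ keeps the particles well separated. Applying the theorem in a chain of small balls shows that any continuous path in $\cC^n$ with endpoints outside $\Sigma$ can be followed with arbitrary accuracy. For $N=2$, on the other hand, \eqref{eq:far} gives $\dot x_1=\dot x_2$, so the theorem fails.

The proof occupies the next three subsections.

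\subsection{A close pair of particles}
\begin{lemma}\label{lem:pair}
Assume \eqref{eq:H}, $n\geq3$, and $m_3\neq0$. Let $c_0,x_3,\dots,x_n$ be distinct points and let $e$ be a unit vector. Then $(c_0+\frac\varepsilon2e,c_0-\frac\varepsilon2e,x_3,\dots,x_n)\notin\Sigma$ for all sufficiently small $\varepsilon>0$.
\end{lemma}
\begin{proof}
Write $x_{1,2}=c\pm\frac\varepsilon2D$ and set
\[
S(c)\coloneqq\sum_{j\geq3}m_jG(c-x_j),\qquad B=B(D)\coloneqq G(D)^{-1}=|D|\,\Id-\frac{D\otimes D}{2|D|}.
\]
Then
\begin{gather*}
\dot c=\big(\varepsilon^{-1}G(D)+\kappa_1\Id+S+O(\varepsilon^2)\big)u,\qquad
\dot D=\big((D\cdot\nabla)S+O(\varepsilon^2)\big)u,\\
\dot x_j=\big(2G(c-x_j)+C_j+O(\varepsilon^2)\big)u\qquad(j\geq3),
\end{gather*}
where the symmetric matrices $C_j$ depend only on $x_3,\dots,x_n$. All remainders are analytic in $\varepsilon$ and in the state. We take $w=\dot c$ as the new control, so that
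\[
u=\varepsilon Bw-\varepsilon^2B(\kappa_1\Id+S)Bw+O(\varepsilon^3).
\]
We also replace $z$ by $\tilde z\coloneqq z/\varepsilon-B(D)c$, which satisfies
\[
\dot{\tilde z}=-\varepsilon B(\kappa_1\Id+S)Bw-\big((\dot D\cdot\nabla_D)B\big)c+O(\varepsilon^2).
\]
In the coordinates $c$ and $b=(D,x_3,\dots,x_n,\tilde z)$, the control fields become
\[
\partial_{c_k}+\varepsilon V_k(c,b)+O(\varepsilon^2),\qquad k=1,2,3,
\]
where $V_k$ and the remainder have only $b$-components. Their iterated brackets include the fields $\varepsilon\,\partial_c^\nu(\partial_{c_k}V_l-\partial_{c_l}V_k)+O(\varepsilon^2)$ for all multi-indices $\nu$. It suffices to show that the vectors $\partial_c^\nu(\partial_{c_k}V_l-\partial_{c_l}V_k)$ span the $b$-space at $c=c_0$, $D=e$.

Let $(\alpha,p_3,\dots,p_n,\zeta)$ be a covector that annihilates them. Its pairing with $V_k$ is the $k$th component of $BW(c)$, where
\[
W(c)=\big((e\cdot\nabla)S(c)\big)\big(\alpha-\beta(c)\big)+\sum_{j\geq3}G(c-x_j)(2p_j-m_jB\zeta)+\text{const},
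\]
and $\beta(c)\coloneqq\nabla_D(\zeta\cdot B(D)c)|_{D=e}$ is linear in $c$. By analyticity, $\curl(BW)=0$ on $\R^3\setminus\{x_3,\dots,x_n\}$. Near $x_j$, with $y=c-x_j$, the field $W$ is the sum of a smooth field and of
\begin{align*}
W_j^{(2)}&=m_j\big((e\cdot\nabla)G(y)\big)\big(\alpha-\beta(x_j)\big),\\
W_j^{(1)}&=G(y)(2p_j-m_jB\zeta)-m_j\big((e\cdot\nabla)G(y)\big)\beta(y).
\end{align*}
These are homogeneous of degrees $-2$ and $-1$. Hence $BW_j^{(2)}$ and $BW_j^{(1)}$ are separately curl-free.

We use the following observation. Let $k>0$, and let $L$ be a polynomial vector field with $L(y)\equiv g(y)y$ modulo $|y|^2$, where $g$ is a polynomial. If $\curl(|y|^{-k}BL)=0$, then $|y|^2$ divides $g$. Indeed, $k\,y\times BL=|y|^2\curl(BL)$, so the prime polynomial $|y|^2$ divides $g\,y\times By=-\frac12g\,(e\cdot y)\,y\times e$.

Now $|y|^5((e\cdot\nabla)G(y))v\equiv-3(e\cdot y)(v\cdot y)y$ modulo $|y|^2$. The observation applied to $W_3^{(2)}$ gives $\alpha=\beta(x_3)$. Applied to $W_3^{(1)}$, again with $k=5$, it shows that $|y|^2$ divides
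\[
y\cdot\beta(y)=\tfrac12(e\cdot y)\big((\zeta+(\zeta\cdot e)e)\cdot y\big)-\tfrac12(\zeta\cdot e)|y|^2.
\]
Thus $\zeta+(\zeta\cdot e)e=0$, so $\zeta=0$, $\beta=0$, and $\alpha=0$. Finally $W_j^{(1)}=2G(y)p_j$, and the observation with $k=3$ gives $p_j=0$ for every $j$.
\end{proof}

\subsection{Four or more particles}
We extend the dot and cross products bilinearly to $\C^3$ and call a vector $y$ \emph{null} if $y\cdot y=0$. The polynomials $q_{ij}\coloneqq(x_i-x_j)\cdot(x_i-x_j)$ are irreducible. The smooth algebraic variety
\[
\{(x,(r_{ij})_{i<j}):x\in\C^{3n},\ r_{ij}^2=q_{ij}\neq0\}
\]
is a finite covering of $\{\prod q_{ij}\neq0\}$. Let $\mathcal V$ be the connected component that contains the real configurations with $r_{ij}>0$. Replacing $|x_i-x_j|$ by $r_{ij}$, we regard the $x$-components of \eqref{eq:gen} as three algebraic vector fields on $\mathcal V$.

\begin{proposition}\label{prop:hyp}
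In case \textup{(a)} of Theorem~\ref{thm:far}, there is no irreducible algebraic hypersurface $Z\subset\mathcal V$ to which all three vector fields are tangent.
\end{proposition}
\begin{proof}
Suppose that $Z$ exists. The closure of its projection to $\C^{3n}$ is the zero set of an irreducible polynomial $P$ that is not proportional to any $q_{ij}$. Set
\[
d=x_1-x_2,\quad c=\tfrac12(x_1+x_2),\quad q=q_{12},\quad r=r_{12},\quad Q=\{q=0\}\subset\C^{3n}.
\]
The derivative of a function $g$ along the system is $u\cdot\cX g$, where
\[
\cX g\coloneqq\sum_i\Big(\kappa_i\Id+\sum_{j\neq i}m_{ij}G_{ij}\Big)\nabla_ig=G(d)\cT g+\cB g,\qquad\cT\coloneqq\nabla_1+\nabla_2.
\]
The operator $\cB$ defined by this formula does not involve $G_{12}$. Tangency means that $\cX F=0$ on $Z$ for every local holomorphic function $F$ vanishing on $Z$. By \eqref{eq:H},
\begin{equation}\label{eq:A}
\cT q=0,\qquad A\coloneqq\cX q=\cB q=2\sum_{j\geq3}m_j(G_{1j}-G_{2j})d.
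\end{equation}
We shall use the identities
\begin{equation}\label{eq:G}
G(d)d=\frac{2d}r,\qquad d\times G(d)v=\frac{d\times v}r,\qquad w\cdot G(d)v=\frac{w\cdot v}r\quad\text{if }w\cdot d=0.
\end{equation}
We shall also continue local algebraic identities along irreducible varieties and compare their poles. Continuation can change the signs of the $r_{ij}$, and all the arguments below hold for every choice of signs.

\smallskip
\noindent\emph{Case 1: $P$ has no zero on $Q$.}
Then $P$ is constant on every line of $Q$ through the origin. After normalization, $P-1$ is therefore divisible by $q$. Let $\nu=\deg P$ and $\widetilde P(x,x_0)=x_0^\nu P(x/x_0)$, so that $\widetilde P=x_0^\nu$ on $Q$. The nonzero polynomial $\widetilde P(x,0)$ vanishes on $Q$ to some order $k$ with $1\leq k\leq\nu/2$.

Take coordinates $(q,\eta)$ at a generic point of $Q$ and apply (A3) to solve $\widetilde P=0$ for $q$ in terms of $(x_0,\eta)$. The product of the $k$ small roots is a unit times $x_0^\nu$. Hence one root has the form $q=\gamma(\eta)x_0^s(1+o(1))$ with $s\geq2$, and we may assume $\gamma\neq0$. For suitable signs of the $r_{ij}$, the corresponding points $x/x_0$ lie on $Z$.

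The dilation by $x_0$ replaces $\kappa_i$ by $\kappa_i/x_0$ in $\cX$, up to an overall factor, and does not affect \eqref{eq:A}. Tangency therefore gives
\[
A/q=G(d)\,O(1)+O(1/x_0)\qquad\text{as }x_0\to0.
\]
By \eqref{eq:G}, $d\times A=O(r)+O(q/x_0)\to0$. So $d\times A=0$ on an open subset of $Q$. This is impossible: at a generic point of $Q\cap\{q_{13}=0\}$, with $y=x_1-x_3$, the vector $d\times A$ has the nonzero leading pole $2m_3(d\cdot y)\,d\times y/r_{13}^3$.

\smallskip
In the remaining cases $\{P=0\}\cap Q$ has an irreducible component $Y$, of codimension two in $\C^{3n}$. Near a generic point of $Y$ we have $d\neq0$, and we can choose coordinates $(q,f,\eta)$ in which $Y=\{q=f=0\}$. By (A3), $\{P=0\}$ contains a branch
\begin{equation}\label{eq:branch}
q=t^\ell,\qquad f=\varphi(t,\eta),\qquad\varphi(0,\eta)=0.
\end{equation}
Near a generic point, each $q_{ij}$ restricts to a unit times a power of $t$. After replacing $t$ by $t^2$, it has a holomorphic square root. One of the finitely many choices of these roots lifts the branch, for $t\neq0$, to $Z$. All asymptotics below are taken on this lift as $t\to0$, locally uniformly in $\eta$.

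Suppose first that $Y$ lies in a second quadric $\{q'=0\}$, where $q'=d'\cdot d'=(r')^2$ and $d'$ is the difference of another pair of centers. Then $Y=\{q=q'=0\}$, and a generic point of $Y$ lies on no third quadric. We take $f=q'$. Then $\varphi=\gamma(\eta)q^s(1+O(t))$ with $s>0$ and $\gamma\neq0$ generically. Tangency, applied to $\log q'-\log\varphi$, reads
\begin{equation}\label{eq:log}
\frac{\cX q'}{q'}-(s+o(1))\frac Aq=\big(\partial_\eta\log\gamma+o(1)\big)\cX\eta.
\end{equation}

\smallskip
\noindent\emph{Case 2: $d'=x_1-x_j$ with $j\geq3$} (the case $d'=x_2-x_j$ is symmetric).
Here
\[
\cX q'=2G(d)d'+2(m_j-1)G(d')d'+O(1),\qquad A=2m_jG(d')d+O(1),
\]
and $\cX\eta=G(d)O(1)+G(d')O(1)+O(1)$. Take the dot product of \eqref{eq:log} with a holomorphic vector $v$ such that $v\cdot d'=0$ and $v\cdot d\neq0$. By \eqref{eq:G},
\[
\frac{2(v\cdot d)(d\cdot d')+o(1)}{r^3q'}=O\Big(\frac1{|r'q|}+\frac1{|r|^3}+\frac1{|r'|}\Big).
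\]
Multiplying by $r^3q'$ gives $d\cdot d'=0$, which is false at a generic point of $Y$.

\smallskip
\noindent\emph{Case 3: $d'=x_j-x_k$ with $j,k\geq3$.}
Now $A$ is holomorphic near the base point. The vector $\cX q'$ is the sum of a multiple of $d'$ and of the holomorphic vector
\[
A'\coloneqq2\sum_{l\neq j,k}(m_{jl}G_{jl}-m_{kl}G_{kl})d'.
\]
Taking the dot product of \eqref{eq:log} with $w=d\times d'$ gives
\[
\frac{w\cdot A'}{q'}-(s+o(1))\frac{w\cdot A}q=O\Big(\frac1{|r|}+\frac1{|r'|}\Big).
\]
If $s<1$, multiplication by $q$ shows that $w\cdot A=0$ on $Y$. This is impossible, because at a generic point of $Y\cap\{q_{13}=0\}$, with $y=x_1-x_3$, the function $w\cdot A$ has the leading pole $2m_3(w\cdot y)(d\cdot y)/r_{13}^3$. Here and below we use that the differences along the edges of a forest are independent variables. When they are generic null vectors, no other $q_{il}$ vanishes at a generic point.

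If $s\geq1$, multiplication by $q'$ gives
\begin{equation}\label{eq:AA}
w\cdot(A'-\gamma_0A)=0\quad\text{on }Y,
\end{equation}
with $\gamma_0=0$ for $s>1$ and $\gamma_0=\gamma$ for $s=1$. When $s=1$, we also take the dot product of \eqref{eq:log} with $r^3v$, where $v$ is chosen as in Case~2, and obtain $d\cdot\cT\gamma=0$ on $Y$. In either case, $\gamma_0$ is constant along the lines
\begin{equation}\label{eq:line}
\sigma\mapsto(x_1+\sigma d,\,x_2+\sigma d,\,x_3,\dots,x_n),
\end{equation}
which lie in $Y$. On a generic such line $q_{1j}$ is affine and vanishes at one value $\sigma_0$, where $y\coloneqq x_1+\sigma_0d-x_j$ is null. At $\sigma_0+1$ the difference between the second and the $j$th center is the same vector $y$. The poles of \eqref{eq:AA} at these two values give
\[
(w\cdot y)(d'\cdot y-\gamma_0m_j\,d\cdot y)=0,\qquad(w\cdot y)(d'\cdot y+\gamma_0m_j\,d\cdot y)=0.
\]
Hence $\det(d,d',y)\,(d'\cdot y)=0$, which is false for three generic null vectors.

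\smallskip
\noindent\emph{Case 4: $Y$ lies in no quadric $\{q_{ij}=0\}$ other than $Q$.}
The coefficients of $\cB$ are now holomorphic near the base point. Regard $\varphi$ in \eqref{eq:branch} as a multivalued function of $(q,\eta)$, so that $q\varphi_q\to0$ and $\varphi_\eta\to0$. Tangency, applied to $f-\varphi$, reads
\begin{equation}\label{eq:tan}
G(d)\tau+b=0,\qquad\tau\coloneqq\cT f-\varphi_\eta\cT\eta,\qquad b\coloneqq\cB f-\varphi_\eta\cB\eta-\varphi_qA.
\end{equation}
We argue in five steps.

\emph{Step 1: $Y$ is a union of lines \eqref{eq:line}.}
Multiplying \eqref{eq:tan} by $r^3$ gives $(d\cdot\tau)d=-q\tau-r^3b$. Since $qb\to0$, we get
\begin{equation}\label{eq:dtau}
d\cdot\tau=o(r).
\end{equation}
In particular $d\cdot\cT f=0$ on $Y$, which proves the claim.

\emph{Step 2: $d\cdot A\neq0$ at generic points of $Y$.}
On $Q$ set $h_j\coloneqq d\cdot(x_1-x_j)=d\cdot(x_2-x_j)$, and let
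\[
J\coloneqq\{j\geq3:m_j\neq0\text{ and }h_j\not\equiv0\text{ on }Y\}.
\]
The set $\{q=h_3=h_4=0\}$ has codimension three, so $J$ contains $3$ or $4$. On $Y$ we have $d\cdot A=2\sum_{j\in J}m_jh_j^2(r_{1j}^{-3}-r_{2j}^{-3})$. Along the line \eqref{eq:line} through a generic point $x$, the $h_j$ are constant and this expression becomes
\[
\sum_{j\in J}m_j\sqrt{h_j/2}\,\big(\pm(\sigma-\sigma_j)^{-3/2}\pm(\sigma-\sigma_j-1)^{-3/2}\big),\qquad\sigma_j\coloneqq-\frac{q_{1j}(x)}{2h_j}.
\]
Suppose that it vanishes identically, and consider a $\sigma_j$ of least real part. It is not of the form $\sigma_k+1$. For the singularity at this point to cancel, there must be a set $I\subset J$ with at least two elements such that
\[
\sigma_k=\sigma_l\quad(k,l\in I),\qquad\sum_{k\in I}\pm m_k\sqrt{h_k}=0.
\]
The functions $(h_k,q_{1k})_{k\in I}$ have independent differentials on $Q$, because their gradients in $x_k$, namely $-d$ and $-2(x_1-x_k)$, are independent when $h_k\neq0$. The displayed conditions therefore define sets of codimension at least two in $Q$. Finitely many such sets cannot cover an open subset of $Y$.

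\emph{Step 3: $Y$ is a union of planes, and an identity holds on it.}
The dot product of \eqref{eq:tan} with $d$, together with \eqref{eq:G} and \eqref{eq:dtau}, gives $d\cdot b=o(1)$. By Step~2, $\varphi_q$ is bounded. Hence $\varphi$ is divisible by $t^\ell$, so that $\varphi_\eta=O(q)$ and $b=O(1)$. The cross product of \eqref{eq:tan} with $d$ gives
\begin{equation}\label{eq:cross}
d\times\tau=-r\,d\times b.
\end{equation}
It follows that $d\times\cT f=0$ on $Y$. Thus $Y$ is invariant under simultaneous translation of $x_1$ and $x_2$ by any vector orthogonal to $d$.

The planes swept out by these translations are the fibers of the submersion $x\mapsto(d,\,d\cdot c,\,x_3,\dots,x_n)$, through which $q$ factors. We may therefore choose $f$ to be a function of these variables, and the preceding estimates hold at generic points for any such choice. We then have
\[
\nabla_1f=\alpha+\lambda x_1,\qquad\nabla_2f=-\alpha-\lambda x_2,\qquad\nabla_jf=p_j\quad(j\geq3),
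\]
where the partial derivatives $\alpha,\lambda,p_j$ of $f$ with respect to $d$, $d\cdot c$, $x_j$ are constant on each plane. In particular $\cT f=\lambda d$ identically, so $d\times\tau=O(q)$. By \eqref{eq:cross}, $d\times b\to0$. Taking the dot product with $A$ yields
\begin{equation}\label{eq:det}
\det(d,A,\cB f)=0\quad\text{on }Y.
\end{equation}

\emph{Step 4: for every $j\in J$, the vectors $p_j$ and $\alpha+\lambda x_j$ are multiples of $d$ on $Y$.}
We continue \eqref{eq:det} over the plane through a generic point of $Y$. On this plane,
\begin{equation}\label{eq:Bf}
\cB f=\sum_{k\geq3}\big[G_{1k}(m_k\nabla_1f+p_k)+G_{2k}(m_k\nabla_2f+p_k)\big]+\text{const}.
\end{equation}
The vector $y=x_1-x_j$ ranges over $\{d\cdot y=h_j\}$. As $h_j\neq0$, its null values form an irreducible conic $\Gamma$ whose points span $\C^3$.

No other $q_{ik}$ with $i\in\{1,2\}$ and $k\geq3$ vanishes identically on $\Gamma$. Indeed, $x_i-x_k=y+v$ with $v$ constant on the plane. If the affine function $2v\cdot y+v\cdot v$ vanishes on $\Gamma$, it vanishes on all of $\{d\cdot y=h_j\}$. Then $v$ is a multiple of $d$, and $h_j\neq0$ forces $v=0$. This would imply $d=0$ if $k=j$, and $q_{jk}=0$ if $k\neq j$, both of which are excluded.

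Near a generic point of $\Gamma$ we thus have $A=2m_jG(y)d+O(1)$ and $\cB f=G(y)w+O(1)$, where $w=p_j+m_j(\alpha+\lambda x_j)+m_j\lambda y$. Hence
\[
\det(d,A,\cB f)=2m_jh_j\det(d,y,w)\,r_{1j}^{-4}+O(r_{1j}^{-3}).
\]
So $\det\big(d,y,p_j+m_j(\alpha+\lambda x_j)\big)=0$ for all $y\in\Gamma$, which means that $p_j+m_j(\alpha+\lambda x_j)$ is a multiple of $d$. The same argument with $y=x_2-x_j$ shows that $p_j-m_j(\alpha+\lambda x_j)$ is a multiple of $d$. The claim follows.

\emph{Step 5: conclusion.}
Suppose that only one of the indices $3,4$ belongs to $J$, say $3\in J$ and $h_4\equiv0$ on $Y$. Then we can take $f=d\cdot(c-x_4)$, for which $\alpha=-x_4$ and $\lambda=1$. By Step~4, $x_3-x_4$ is a multiple of $d$. This gives $q_{34}=0$ on $Y$, which is excluded.

Hence $3,4\in J$, and $\lambda(x_3-x_4)$ is a multiple of $d$. Since $q_{34}\neq0$, we get $\lambda=0$, and $\alpha$ is a multiple of $d$. Thus $(\nabla_1f,\nabla_2f)$ is proportional to $(\nabla_1q,\nabla_2q)$ on $Y$. It follows that $Y$ is locally the product of the quadric $\{q=0\}$ in the variables $(x_1,x_2)$ with a hypersurface in the variables $(x_3,\dots,x_n)$. We can therefore take $f=f(x_3,\dots,x_n)$, and $J$ contains every $j$ with $m_j\neq0$.

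Fix a generic point of that hypersurface. For $j\in J$, the fixed vector $p_j$ is a multiple of $d$ for an open set of null vectors $d$, so $p_j=0$. Since $\nabla f\neq0$, there is an index $j$ with $m_j=0$ and $p_j\neq0$. By \eqref{eq:A} and \eqref{eq:Bf}, $A$ does not contain $G_{1j}$ and $\cB f$ does not contain $G_{13}$.

We continue \eqref{eq:det} in $(x_1,x_2)$ to a point where $d$ is a generic null vector and $x_1$ is a generic point of $\{q_{13}=q_{1j}=0\}$. Write $y_l=x_1-x_l$. Since $q_{3j}\neq0$, the last set is a nondegenerate conic in the bisecting plane of $x_3$ and $x_j$. Along it the vectors $y_j$ span $\C^3$, and $y_3\cdot y_j=-q_{3j}/2\neq0$. No other $q_{1l}$ vanishes identically on the conic, because $x_l$ and $x_j$ have a different bisecting plane. No $q_{2l}=q_{1l}-2d\cdot y_l$ with $l\geq3$ vanishes, because $d$ is generic. Multiplying \eqref{eq:det} by $r_{13}^3r_{1j}^3$ and passing to the limit gives
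\[
2m_3\,(d\cdot y_3)\,(p_j\cdot y_j)\det(d,y_3,y_j)=0.
\]
Each factor is nonzero at a generic point. This contradiction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:far} in case \textup{(a)}]
The singular set of the complexification of \eqref{eq:gen} is $\Sigma^\C\times\C^3$, where $\Sigma^\C\subset\mathcal V$ is algebraic and invariant under the local flows. By Lemma~\ref{lem:pair}, $\Sigma^\C\neq\mathcal V$. The vector fields are tangent to each irreducible component of $\Sigma^\C$, so Proposition~\ref{prop:hyp} gives
\begin{equation}\label{eq:dim}
\dim_\C\Sigma^\C\leq3n-2.
\end{equation}
By (A1), $\Sigma$ has codimension at least two and $U\setminus\Sigma$ is connected. Theorem~\ref{thm:chow}, applied in $(U\setminus\Sigma)\times\R^3$, joins $(x^\circ,0)$ to $(x^f,0)$. The control has zero mean because $z$ returns to $0$.

For fixed $x_3,\dots,x_n$, the admissible pairs $(x_1,x_2)$ form a connected open set. By Lemma~\ref{lem:pair}, the exceptional pairs form a proper analytic subset of it, which has measure zero.
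\end{proof}

\subsection{Three particles}
\begin{proof}[Proof of Theorem~\ref{thm:far} in case \textup{(b)}]
By Theorem~\ref{thm:chow}, it suffices to show that $\Sigma=\emptyset$. We may take $\kappa_i=0$. Then $\Sigma$ is invariant under isometries and dilations, so membership in $\Sigma$ depends only on the shape of the triangle. We consider triangles in a fixed plane, identified with $\C$, and controls parallel to this plane.

Put $d_1=x_2-x_3$, $d_2=x_3-x_1$, $d_3=x_1-x_2$, $e_k=d_k/|d_k|$, and $s_l=e_1^l+e_2^l+e_3^l$. In complex notation $G(d_k)u=(3u+e_k^2\bar u)/(2|d_k|)$. Moreover $\dot d_1=(G(d_3)-G(d_2))u$ and $\dot d_2=(G(d_1)-G(d_3))u$. Hence the shape $w=d_1/d_2\in\C\setminus\{0,-1\}$ satisfies
\begin{equation}\label{eq:shape}
\dot w=-\frac{3s_1u+s_3\bar u}{2d_2^2}.
\end{equation}
The real-linear map $u\mapsto\dot w$ is never zero, because $s_1=0$ only for equilateral triangles, where $|s_3|=3$. In terms of the angles $\theta_k$ of the triangle, $|s_1|^2=3-2\sum\cos\theta_k$ and $|s_3|^2=3-2\sum\cos3\theta_k$. The determinant of the map is thus a positive multiple of
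\[
9|s_1|^2-|s_3|^2=8(3-H),\qquad H\coloneqq\sum_{k=1}^3(3\cos\theta_k-\cos^3\theta_k).
\]

On the boundary of the simplex $\{\theta_k\geq0,\ \sum\theta_k=\pi\}$ we have $H=2$. Since $\partial H/\partial\theta_k=-3\sin^3\theta_k$, the only interior critical point of $H$ on the simplex is the equilateral triangle, where $H=33/8$. Therefore $\{H=3\}$ is a single smooth analytic closed curve. Indeed, each component must surround the critical point, and two nested components would enclose another critical point between them. In the $w$-plane this gives two ovals, one for each orientation.

The set of exceptional shapes is closed, and by Lemma~\ref{lem:pair} it is not the whole shape space. Suppose that it is nonempty. Then its boundary $\Lambda$ is nonempty and invariant under the flows. The map \eqref{eq:shape} cannot be onto at a point of $\Lambda$, since otherwise all nearby shapes would be reachable from that point and hence exceptional. So $\Lambda\subset\{H=3\}$. Since the map is never zero, $\Lambda$ contains an arc of one of the ovals, along which all the velocities \eqref{eq:shape} are tangent to the oval. By analyticity, they are tangent along the entire oval.

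Consider the isosceles triangle with $e_1=1$, $e_2=\bar e_3=\cos\psi+i\sin\psi$, and $\cos^3\psi=-1/2$. Here $3s_1+s_3=4+8\cos^3\psi=0$, so for one sign of $\psi$ this triangle lies on our oval. The control $u=i$ is parallel to the axis of symmetry and keeps the triangle isosceles. It changes the shape, because $3s_1u+s_3\bar u=6is_1\neq0$. Along isosceles triangles with base angle $\theta$ we have $\dd H/\dd\theta=6(\sin^32\theta-\sin^3\theta)$, which is nonzero except for the equilateral triangle. This velocity is therefore transversal to the oval, a contradiction.
\end{proof}

\subsection{Exact hydrodynamics}
Let $\Sigma_a\times\R^3$, with $\Sigma_a\subset\cS_{2a}^N$, be the singular set of system \eqref{eq:exact} with $M=0$, supplemented by $\dot z=u$. Let $\Sigma$ be the exceptional set of the corresponding far-field system.

\begin{theorem}\label{thm:exact}
Let $N\geq3$ and $M=0$.
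\begin{itemize}
\item[(i)] Let $U$ be a connected open set with compact closure in $\cC^N$, and let $K\subset U\setminus\Sigma$ be compact. There is $a_0>0$ such that the following holds for $0<a<a_0$. The set $U\cap\Sigma_a$ has codimension at least two, does not meet $K$, and is empty if $N=3$. For all $x^\circ,x^f\in U\setminus\Sigma_a$ and $T>0$, a piecewise constant control on $[0,T]$ with zero mean steers \eqref{eq:exact} from $x^\circ$ to $x^f$ within $U$.
\item[(ii)] For every $a>0$, the set $\Sigma_a$ is closed and has measure zero in $\cS_{2a}^N$. System \eqref{eq:exact} is controllable in a neighborhood of every configuration in $\cS_{2a}^N\setminus\Sigma_a$.
\end{itemize}
\end{theorem}
\begin{proof}
Set $\xi_i=x_i-\frac4{3a}z$. By Lemma~\ref{lem:mob} and translation invariance, the extended system becomes
\[
\dot\xi_i=\Big(\sum_{j\neq i}G(\xi_i-\xi_j)+a\sum_jE_{ij}(\xi,a)\Big)u,\qquad\dot z=u.
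\]
These fields do not depend on $z$, and $\xi=x$ at $z=0$, so their singular set is still $\Sigma_a\times\R^3$. They are analytic in $(\xi,a)$ up to $a=0$, where they reduce to \eqref{eq:gen} with $\kappa_i=0$ and $m_{ij}=1$.

Fix $\xi^\circ\in\overline U$. The fields, and hence all their brackets, extend holomorphically to one complex neighborhood of $(\xi^\circ,0)$. There the singular pairs $(\xi,a)$ form a complex analytic set. If $\xi^\circ\notin\Sigma$, this set does not meet a smaller neighborhood of $(\xi^\circ,0)$. This is the case when $\xi^\circ\in K$, and it is always the case when $N=3$. If $\xi^\circ\in\Sigma$, the fiber over $a=0$ has dimension at most $3N-2$ by \eqref{eq:dim}. By (A2), the same bound holds for all fibers in a smaller neighborhood.

Covering $\overline U$ and $K$ by finitely many such neighborhoods and using (A1), we obtain the assertions on $U\cap\Sigma_a$ for small $a$. In particular $U\setminus\Sigma_a$ is connected, and Theorem~\ref{thm:chow}, in the original coordinates $(x,z)$, proves (i).

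For (ii), the relation $\mathbf M(\lambda x,\lambda a)=\lambda^{-1}\mathbf M(x,a)$ implies $\Sigma_{\lambda a}=\lambda\Sigma_a$. By (i), $\Sigma_a$ is therefore a proper analytic subset of the connected set $\cS_{2a}^N$ for every $a>0$. So it has measure zero, and Theorem~\ref{thm:chow} applies in every ball in its complement.
\end{proof}

\begin{remark}
By scaling, part (i) also applies to spheres of a fixed radius in a sufficiently large dilate of $U$. It fails for $N=2$, since two equal spheres under equal forces have equal velocities in the exact dynamics as well. We do not know whether $\Sigma$ is empty for $N\geq4$, and the proofs give no bounds on $a_0$ or on the size of the controls.
\end{remark}

\section{The kinetic equation}
Fix $a,R>0$ and a probability $p\in(0,1)$ of being active. In our notation, the kinetic equation obtained in \cite[Section~5]{ZSM} is
\begin{equation}\label{eq:kin}
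\partial_t\mu+\Div\bigg[\mu\int_{|Y-X|>R}\Big(\frac{3a}4p(1-p)G(Y-X)+p\,\Id\Big)v(t)\,\mu(\dd Y,t)\bigg]=0,
\end{equation}
with control $v(t)\in\R^3$. The kernel is a bounded Borel function, so the equation makes sense in distributions for continuous curves in $\mathcal P_1(\R^3)$. This is the space of probability measures with finite first moment, endowed with the Wasserstein distance $W_1$.

For $x\in\cC^n$ let $\mu_x=\frac1n\sum_i\delta_{x_i}$, and define
\[
\cO^n\coloneqq\{x\in\cC^n:|x_i-x_j|>R\text{ for }i\in\{1,2\}\text{ and all }j\neq i\}.
\]
Only two of the atoms are required to be isolated. The others may be arbitrarily close to one another, as is necessary in order to approximate a general measure with $R$ fixed.

\begin{theorem}\label{thm:kin}
For every $n\geq4$ there is an open subset $\cO^n_*\subset\cO^n$ of full measure such that, for all $x^\circ,x^f\in\cO^n_*$ and $T>0$, equation \eqref{eq:kin} has a solution $\mu_{x(t)}$, with piecewise constant control, that goes from $\mu_{x^\circ}$ to $\mu_{x^f}$ in time $T$.

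Consequently, for all $\mu^\circ,\mu^f\in\mathcal P_1(\R^3)$ and $\varepsilon,T>0$, there are a control and an atomic solution of \eqref{eq:kin} with
\[
W_1(\mu(0),\mu^\circ)<\varepsilon,\qquad W_1(\mu(T),\mu^f)<\varepsilon.
\]
\end{theorem}
\begin{proof}
Put $u=\frac{3ap(1-p)}{4n}v$. The curve $\mu_{x(t)}$ solves \eqref{eq:kin} whenever $x(t)$ is absolutely continuous and satisfies the first $n$ equations of \eqref{eq:gen}, for almost every $t$, with the state-dependent coefficients
\[
m_{ij}=\mathbf 1_{\{|x_i-x_j|>R\}},\qquad\kappa_i=\frac4{3a(1-p)}\sum_{j\neq i}m_{ij}.
\]
The set $\cO^n$ is connected, by the same dilation argument as for $\cS_R^n$. The walls $\{|x_j-x_k|=R\}$, with $3\leq j<k$, are smooth, pairwise transversal hypersurfaces. They divide $\cO^n$ into finitely many connected open chambers. In each chamber $U$ the coefficients are constant and satisfy \eqref{eq:H} with all $m_j=1$. Let $\Sigma_U\subset\cC^n$ be the exceptional set for these constants, and put $\cO_*^n\coloneqq\bigcup_U(U\setminus\Sigma_U)$. By Theorem~\ref{thm:far}, this set has full measure in $\cO^n$, and any two of its points in the same chamber can be joined.

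It remains to cross the walls. Let $U_+$ and $U_-$ be adjacent along an open piece of the wall $\{|x_j-x_k|=R\}$ that meets no other wall. Since the exceptional sets have codimension at least two, we can shrink the piece so that it avoids $\Sigma_{U_+}\cup\Sigma_{U_-}$. By the rank condition, the control fields of $U_+$ are not all tangent to the wall throughout this piece. So there are a point of the piece and a constant control for which $\frac{\dd}{\dd t}|x_j-x_k|^2\neq0$.

Switching on the interaction between $j$ and $k$ adds the same vector to $\dot x_j$ and to $\dot x_k$. Hence this derivative has the same value for the fields of $U_-$. We can therefore concatenate a short trajectory arriving from one chamber with a short trajectory leaving into the other. Both avoid the exceptional sets, and reversing the control reverses the crossing. The intersections of distinct walls do not disconnect $\cO^n$, so any two chambers are linked by a chain of adjacent ones. Concatenating the trajectories and rescaling time proves the first assertion.

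For the second, we may assume that $\mu^\circ$ and $\mu^f$ are supported in a ball. As $n\to\infty$, both can be approximated by empirical measures with $n$ distinct atoms in that ball. We move the first two atoms to fixed points farther than $R$ from the ball and from each other, which changes the measures by $O(1/n)$ in $W_1$. An arbitrarily small further perturbation places both configurations in $\cO_*^n$.
\end{proof}

\begin{remark}
In the second assertion both endpoints are approximated, and the control depends on the approximating measures. The theorem does not assert approximate controllability from a prescribed absolutely continuous initial datum.
\end{remark}

\end{document}
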